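# A Sharp Dimension Bound for Subspace Stabilization under a Completely Positive Non-Markovian Master Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu, Dong, Feng and Pan studied attractive subspaces of a $d$-level time-convolution master equation with a Hamiltonian $H$, one coupling operator $L$ and a memory kernel $\gamma$, assuming complete positivity. Their criterion applies only to subspaces of dimension at least $d/2$. We show that the exact limit for this equation is $d/3$. Suppose that $\gamma$ is continuous, with $\gamma(0)>0$ and $\operatorname{Im}\gamma(t)=O(t)$, and that the dynamics is completely positive on some initial time interval. Then every attractive subspace has dimension at least $d/3$. In particular, no entangled pure state is attractive. Conversely, if $\gamma$ is also real, nonincreasing and exponentially decaying, every subspace of dimension at least $d/3$ is attractive for some $(H,L)$ whose dynamics is completely positive at all times. The construction uses a three-level system with energies proportional to $0,1,3$.

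## I. Introduction

Quantum information processing needs ways to bring a system from an unknown state into a prescribed subspace. Register initialization, cooling and entanglement generation are all tasks of this kind, and the smaller the subspace, the more demanding the task.

For Lindblad equations, invariant and attractive subspaces were characterized by Ticozzi and Viola [1,2], and constructive designs were given in [3]. In that setting the size of the target is no obstacle: one coupling operator can stabilize a pure state in any dimension.

Zhang, Liu, Dong, Feng and Pan [4] carried this analysis over to a master equation with memory, derived in [5] for input-output networks. Assuming complete positivity, they characterized invariance and gave a sufficient condition for attractivity. That condition requires the block of $L$ from the complement into the target to be injective, so the target must occupy at least half of the dimensions. It is natural to ask whether a better criterion could reach arbitrarily small targets, as in the Markovian case.

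The answer depends on complete positivity. Memory kernels are known to violate positivity in models of a damped oscillator [6] and a damped qubit [7]. Breuer and Vacchini [8] gave sufficient conditions for complete positivity, which are also necessary for a class of lattice kernels, and further completely positive families were constructed in [9,10]. To our knowledge, no earlier work derives a bound on the dimension of an attractive subspace from this requirement.

In this work we prove that, for the equation of [4], one half can be improved to one third and no further. The lower bound holds for all continuous kernels with $\gamma(0)>0$ and $\operatorname{Im}\gamma(t)=O(t)$, however short the memory time, and needs complete positivity only near $t=0$. It is attained for every such kernel that is real, nonincreasing and exponentially decaying.

Section II fixes the model. Section III derives algebraic consequences of complete positivity, and Section IV turns them into the dimension bound. Section V constructs the matching example, and Section VI concludes.

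## II. Non-Markovian System Model

On a Hilbert space $\mathcal H_I$ of finite dimension $d$, we consider
$$
\dot\rho=-i[H,\rho]+\int_0^t\Big\{\gamma^*(t-\tau)[L\rho(\tau),L_H^\dagger(\tau-t)]+\gamma(t-\tau)[L_H(\tau-t),\rho(\tau)L^\dagger]\Big\}d\tau, \tag{1}
$$
where $H=H^\dagger$, $L_H(t)=U_tLU_{-t}$ and $U_t=e^{iHt}$.

We call $\gamma:[0,\infty)\to\mathbb C$ *regular* if it is continuous, $\gamma(0)>0$, and $\operatorname{Im}\gamma(s)=O(s)$ as $s\to0$. All kernels below are regular. Rescaling $L$, we take $\gamma(0)=1$. We write $\gamma^*(s)=|\gamma(s)|e^{i\phi(s)}$, with $|\phi(s)|\le C_0s$ near $0$.

**Definition 1 (Invariance and Attractivity [4]).** Let $\mathcal H_I=\mathcal H_S\oplus\mathcal H_R$, with orthogonal projections $\Pi_S,\Pi_R$. The subspace $\mathcal H_S$ is *invariant* if states supported in it remain supported in it. It is *attractive* if, in addition, $\rho(t)-\Pi_S\rho(t)\Pi_S\to0$ for every initial state.

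Throughout, we use the notation
$$
A=L^\dagger,\quad N=AL,\quad M=ANL,\quad K=\ker L,\quad K_*=\ker A,\quad k=\dim K=\dim K_*.
$$
Let $X\odot Y$ denote the map $\rho\mapsto X\rho Y^\dagger$. Let $\iint_t$ denote integration over $\{\tau,s\ge0,\ \tau+s\le t\}$ against $|\gamma(s)|\,d\tau\,ds$. For an integrand of size $O(t^p)$, replacing $|\gamma|$ by $1$ causes an error $o(t^{p+2})$ as $t\to0$.

The interaction-picture propagator $\Psi_t:\rho(0)\mapsto U_t\rho(t)U_{-t}$ satisfies
$$
\Psi_t=\mathrm{id}+\iint_t\mathcal M(\tau,s)\Psi_\tau,\qquad 
\mathcal M=J_1\odot J_2+J_2\odot J_1-F\odot U_s-U_s\odot F, \tag{2}
$$
where
$$
J_1=e^{i\phi}U_{\tau+s}LU_{-\tau},\qquad J_2=U_\tau LU_{s-\tau},\qquad F=e^{i\phi}U_\tau AU_sLU_{-\tau}.
$$
Iterating (2) gives $\Psi_t=\mathrm{id}+\Psi^{(1)}_t+\Psi_t^{(2)}+O(t^6)$, where $\Psi^{(p)}_t$ contains $p$ factors $\mathcal M$. In particular,
$$
\Psi^{(2)}_t=\tfrac{t^4}{24}\mathcal D^2+o(t^4),\qquad \mathcal D=2L\odot L-N\odot I-I\odot N.
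$$

If $\Psi_t=\sum_iX_i\odot Y_i$ and $f,f'$ are linear functionals on operators, set
$$
Q_t(f,f')=\sum_if(X_i)\overline{f'(Y_i)}.
$$
By Choi's theorem [11], $\Psi_t$ is completely positive (CP) if and only if this form is positive semidefinite. We call (1) *initially CP* if $\Psi_t$ is CP for all sufficiently small $t$.

## III. Complete Positivity

This section extracts algebraic constraints from the expansion of $Q_t$ at orders $t^3$, $t^4$ and $t^5$.

**Theorem 1 (Necessary Conditions).** *Let $\gamma$ be regular and let (1) be initially CP.*

*(i) If $L$ is not normal, then $H=hN+\beta I$ with $h,\beta$ real.*

*(ii) If $K\ne K_*$, then $h\neq0$ and*
$$
N^2-2M=zN+W,\qquad W=W^\dagger=(uA+vN+\alpha)A, \tag{3}
$$
*for some real $z$ and complex $u,v,\alpha$.*

*(iii) If $K\neq K_*$, there are scalars such that*
$$
(\delta N-g)AN=(\delta N^2+cN+a+eA)A+bN, \tag{4}
$$
*where either $\delta=1$, or $\delta=0$ and $g=-1$.*

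*Proof.* **Part (i).** The operators $I,L,A,N$ are linearly independent. Indeed, a relation among the first three makes $L$ normal. A relation involving $N$ gives, on taking Hermitian parts, that some $(L-\zeta)^\dagger(L-\zeta)$ is scalar, which again makes $L$ normal.

Let $f(I)=f(L)=0$. Then $f(J_i)=O(t)$, $f(F)=f(N)+O(t)$ and $f(U_s)=isf(H)+O(t^2)$. Hence
$$
Q_t(f,f)=-\tfrac{t^3}{3}\operatorname{Im}\big[f(N)\overline{f(H)}\big]+o(t^3).
$$
The values $f(N)=i$, $f(H)=1$ are therefore impossible, so $H\in\operatorname{span}\{I,L,N\}$. Comparing $H$ with its adjoint proves (i). From now on we drop $\beta$, which does not affect (1).

**Part (ii).** Since $K\neq K_*$, the operator $L$ is not normal and $K\neq0$. Put $\mathcal V=\operatorname{span}\{I,L,L^2,LN\}$. An element of $\mathcal V$ that vanishes on $K$ has no $I$ term, so its range is orthogonal to $K_*$. Since $K_*\not\subset K$, it follows that $N\notin\mathcal V$.

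Fix functionals $\iota,\ell$ whose values on $(I,L,N)$ are $(1,0,0)$ and $(0,1,0)$. For $f$ vanishing on $\mathcal V$, define
$$
f_t=f-\tfrac{iht}{2}f(NL)\,\ell+\tfrac{t^2}{2}f(N)\,\iota .
$$
With $\sigma=\tau+s$, Taylor expansion gives
$$
\begin{aligned}
f_t(J_1)&=ih(\sigma-t/2)f(NL)+O(t^2),\\
f_t(J_2)&=ih(\tau-t/2)f(NL)+O(t^2),\\
f_t(F)&=(1+i\phi)f(N)+ihsf(M)+O(t^2),\\
f_t(U_s)&=(ihs+t^2/2)f(N)-\tfrac12h^2s^2f(N^2)+O(t^3).
\end{aligned}\tag{5}
$$
The contributions to $Q_t(f_t,f_t)$ are as follows.

- The identity gives $t^4|f(N)|^2/4$.
- The $J$ terms give $o(t^4)$, because $(\sigma-t/2)(\tau-t/2)$ integrates to zero over $0\le\tau\le\sigma\le t$.
- The $F$ terms have integrand $h^2s^2\operatorname{Re}[f(N^2-2M)\overline{f(N)}]-(t^2+2hs\phi)|f(N)|^2+O(t^3)$.
- The term $\Psi_t^{(2)}$ gives $t^4|f(N)|^2/12+o(t^4)$, coming from $2N\odot N$ in $\mathcal D^2$.

Their sum is
$$
Q_t(f_t,f_t)=\tfrac{h^2t^4}{12}\operatorname{Re}\big[f(N^2-2M)\overline{f(N)}\big]-\Big(\tfrac{t^4}{6}+2h\iint_ts\phi\Big)|f(N)|^2+o(t^4). \tag{6}
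$$
Positivity implies
$$
h^2\operatorname{Re}\big[f(N^2-2M)\overline{f(N)}\big]\ge2(1-C_0|h|)\,|f(N)|^2.
$$
We may take $f(N)=1$, so $h\ne0$. Moreover $N^2-2M$ lies in $\mathcal V'=\mathcal V+\mathbb CN$, since otherwise $f(N^2-2M)$ could be made arbitrarily negative.

Write $N^2-2M=zN+W$ with $W\in\mathcal V$. Then $W$ vanishes on $K$, so $W\in\operatorname{span}\{L,L^2,LN\}$. For $\eta\in K_*\setminus K$ we obtain $\langle\eta,(N^2-2M)\eta\rangle=z\|L\eta\|^2$. Thus $z$ is real and $W$ is Hermitian, which proves (3).

**Part (iii).** We show that $NL$ and $NLN-LN^2$ are linearly dependent modulo $\mathcal V'$. Such a relation has no $I$ term, as one sees on $K$, and its normalized adjoint is (4).

Suppose they are independent. Choose $f,f'$ vanishing on $\mathcal V'$ with
$$
f(NL)=1,\qquad f'(NL)=0,\qquad f'(NLN-LN^2)=1.
$$
Then $f'_t=f'$, and (6) gives $Q_t(f_t,f_t)=o(t^4)$. We estimate $Q_t(f_t,f')$ and $Q_t(f',f')$ together.

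By (3), $f(N^2)=2f(M)$ and $f'(N^2)=2f'(M)$. By (5), the cubic terms from $F\odot U_s$ and $U_s\odot F$ then cancel. So the $F$ terms contribute $O(t^6)$ to both quantities.

To treat $\Psi^{(2)}_t$, write $\mathcal M=\mathcal D+\mathcal M_1+O(t^2)$. The two first-order terms $N\odot N$ cancel. Hence $\mathcal M_1$ is a combination, with coefficients $O(t)$, of
$$
NL\odot L,\quad LN\odot L,\quad M\odot I,\quad N\odot I
$$
and the same terms with their factors exchanged. Every term of $\mathcal D^2$, $\mathcal D\mathcal M_1$ or $\mathcal M_1\mathcal D$ therefore has a factor in $\mathcal V'$ or is a multiple of $NL\odot NL$. All these terms vanish on $(f,f')$ and $(f',f')$. Also, $\mathcal D^2$ vanishes on $(\ell,f')$: its only term whose right factor can survive $f'$ is $I\odot N^2$, and $\ell(I)=0$. So $\Psi^{(2)}_t$ contributes $O(t^6)$ as well.

It remains to treat the $J$ terms. Let $x_1,x_2,x_3$ be the values of $f'$ on $N^2L$, $NLN$, $LN^2$. Then
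$$
\begin{aligned}
f'(J_1)&=-\tfrac{h^2}2\big[\sigma^2x_1-2\sigma\tau x_2+\tau^2x_3\big]+O(t^3),\\
f'(J_2)&=-\tfrac{h^2}2\big[\tau^2x_1+2\tau(\sigma-2\tau)x_2+(\sigma-2\tau)^2x_3\big]+O(t^3).
\end{aligned}
$$
Thus $Q_t(f',f')=O(t^6)$. For the cross term, use (5) and
$$
\int_{0\le\tau\le\sigma\le t}\sigma^p\tau^q\,d\tau\,d\sigma=\frac{t^{p+q+2}}{(q+1)(p+q+2)}.
$$
The leading coefficients of $\bar x_1,\bar x_2,\bar x_3$ are $-ih^3t^5/2$ times $0,-\frac1{30},\frac1{30}$. Hence $Q_t(f_t,f')=ih^3t^5/60+o(t^5)$. This contradicts
$$
|Q_t(f_t,f')|^2\le Q_t(f_t,f_t)\,Q_t(f',f')=o(t^{10}).\qquad\square
$$

**Remark 1.** Ref. [4] takes complete positivity to hold for exponential kernels. Part (i) shows that no regular kernel guarantees it for all $(H,L)$. The three-level example of [4] has nonnormal $L$, with $N=\operatorname{diag}(1,0,1)$ and $H=\frac12\operatorname{diag}(1,-1,-1)$, so it is not CP.

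One family satisfies (3) and (4) in every dimension and needs separate treatment.

**Definition 2 (Ladder).** Let $n_j=2^j-1$, $\varepsilon>0$ and $\omega\in\mathbb R\setminus\{0\}$. A *ladder of height $J$* is an orthonormal family $|0\rangle,\dots,|J\rangle$ with
$$
H|j\rangle=\omega n_j|j\rangle,\qquad N|j\rangle=\varepsilon n_j|j\rangle,\qquad L|j\rangle=\sqrt{\varepsilon n_j}\,|j-1\rangle .
$$

On a ladder, $J_1,J_2$ lower the index, while $F,U_s$ are diagonal. Consider the principal submatrix $G_{jl}(t)=\langle j|\Psi_t(|j\rangle\langle l|)|l\rangle$ of the Choi matrix. It is the analogue of the matrix used by Breuer and Vacchini [8]. Writing $w^x=e^{i\omega sx}$, Eq. (2) gives
$$
G_{jl}(t)=1-\varepsilon\iint_t\kappa_{jl}(s)G_{jl}(\tau), \tag{7}
$$
where $\kappa_{jl}=\kappa(n_j,n_l)$ and
$$
\kappa(x,y)=e^{i\phi}x\,w^{(x-1)/2-y}+e^{-i\phi}y\,w^{x-(y-1)/2}.
$$
Since $G_{00}=1$, we have $G\ge0$ exactly when the Schur complement $\Delta=(G_{jl}-G_{j0}G_{0l})_{j,l\ge1}$ is positive semidefinite. Write
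$$
\Delta=\varepsilon X+\varepsilon^2R,\qquad X_{jl}=\iint_t\chi_{jl},\qquad \chi_{jl}=\kappa_{j0}+\kappa_{0l}-\kappa_{jl}.
$$
We say that $f\in\mathbb R^J$ has *order $p$* if $\sum_jf_jn_j^i=0$ for $1\le i<p$.

**Lemma 1.** *Let $J\le3$, and let $f,f'$ have orders $p,p'$. Uniformly for $t\le1$ and bounded $\varepsilon$,*
$$
f^TXf'=O(t^{p+p'+1}),\qquad f^TRf'=O(t^{p+p'+2}).
$$

*Proof.* Replace $(n_j,n_l)$ in (7) by complex variables $(x,y)$. For $|x|,|y|\le8/t$ and $s\le t$ we have $|\kappa|\le C/t$. The $i$th term in the iteration of (7) is therefore at most $(C\varepsilon t)^i/(2i)!$. So $X$ and $R$ are holomorphic on this polydisc and bounded by $Ct$ and $Ct^2$.

Both vanish when $xy=0$. By Cauchy's estimate, their coefficients of $x^iy^{i'}$ are at most $Ct(t/8)^{i+i'}$ and $Ct^2(t/8)^{i+i'}$. Only $i\ge p$ and $i'\ge p'$ contribute, and the sums converge geometrically because $n_j\le7$. $\square$

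**Lemma 2.** *An initially CP system with a regular kernel contains no ladder of height $3$.*

*Proof.* Take $f=(1,0,0)$ and $f'=(14,-7,1)$, which have orders $1$ and $3$. We have
$$
\chi_{j1}=e^{i\phi}n_jw^{(n_j-1)/2}(1-w^{-1})+e^{-i\phi}(1-w^{n_j}).
$$
This gives $\chi_{11}=O(s^2)$ and $\sum_jf'_j\chi_{j1}=(21-28)(i\omega s)^3+O(s^4)$. With Lemma 1,
$$
f^T\Delta f=O(t^4),\qquad f'^T\Delta f'=O(t^7),\qquad f'^T\Delta f=\tfrac{7i}{20}\varepsilon\omega^3t^5+o(t^5).
$$
For small $t$ these violate the Cauchy–Schwarz inequality. $\square$

## IV. Subspace Attractivity

A subspace *reduces* $L$ if both $L$ and $A$ preserve it. Let $\mathcal H_0$ be the smallest reducing subspace containing $K$. We prove two lemmas before the main theorem.

**Lemma 3.** *(a) A subspace of $K^\perp$ preserved by $L$ and $N$ reduces $L$, and hence is orthogonal to $\mathcal H_0$.*

*(b) Let $\mathcal U\supset K$ be preserved by $N$. If $A\mathcal U\subset\mathcal U$, or if $L\mathcal U\subset\mathcal U$ and $K_*\subset\mathcal U$, then $\mathcal U\supset\mathcal H_0$.*

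*Proof.* (a) On such a subspace $\mathcal X$, the map $L$ is injective. So $L\mathcal X=\mathcal X$ and $A\mathcal X=N\mathcal X\subset\mathcal X$.

(b) In the first case, apply (a) to $\mathcal U^\perp$. In the second, counting dimensions gives $\mathcal U=L\mathcal U\oplus K_*$, so $A\mathcal U=N\mathcal U\subset\mathcal U$. $\square$

**Lemma 4.** *If $\gamma$ is regular and (1) is initially CP, then $\dim\mathcal H_0\le3k$.*

*Proof.* If $K=K_*$, then $\mathcal H_0=K$. Otherwise (3) and (4) hold. We restrict all operators to $\mathcal H_0$, which contains $K_*$ because $L$ is invertible on $\mathcal H_0^\perp$.

Multiplying (4) on the right by $L$ and using (3) gives
$$
\tfrac12(\delta N-g)W+eAN+bNL=q(N)N, \tag{8}
$$
where $q(x)=\tfrac12(\delta x-g)(x-z)-(\delta x^2+cx+a)$.

**Case 1: $W=0$ and $(b,e)\ne(0,0)$.** On $K^\perp$ define $T=N^{1/2}LN^{-1/2}$. Equations (3) and (8) become
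$$
T^\dagger T=\tfrac12(N-z),\qquad eT^\dagger+bT=q(N).
$$
The second identity shows that $[T^\dagger,T]=[Y,q(N)]$ for some $Y$. Since $T^\dagger T$ commutes with $q(N)$,
$$
\operatorname{tr}\big([T^\dagger,T]^2\big)=2\operatorname{tr}\big([T^\dagger,T]\,T^\dagger T\big)=0.
$$
So $T$ is normal. It therefore commutes with $N$ and equals the compression of $L$ to $K^\perp$.

The block $L_0:K^\perp\to K$ of $L$ then satisfies $L_0^\dagger L_0=N-T^\dagger T=(N+z)/2$. Its kernel is preserved by $N$ and $L$, so it is zero by Lemma 3(a). Hence $\dim\mathcal H_0\le2k$.

**Case 2: $W=0$ and $b=e=0$.** Let $E_n$, $E_{\le n}$, $E_{\ge n}$ denote spectral subspaces of $N$. For an eigenvalue $n>0$, put $n'=(n-z)/2$. By (3), the expectation of $N$ is at most $n'$ on unit vectors of $LE_{\le n}$, and at least $n'$ on unit vectors of $LE_{\ge n}$. The adjoint of (4) is $NL(\delta N-\bar g)=L(\delta N^2+\bar cN+\bar a)$. Together these facts give
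$$
0\neq LE_n\subset E_{n'}\quad\text{whenever }\delta n\ne\bar g. \tag{9}
$$
By Lemma 3(a), $LE_n\subset E_n$ is impossible.

*Suppose $q$ is the zero polynomial.* Then $\delta=0$, so (9) holds for every positive eigenvalue. The map $n\mapsto n'$ halves the distance to $-z$, and this distance is nonzero. Since the spectrum is finite, iteration must reach $0$. Thus the positive eigenvalues have the form $(2^j-1)z$, and $L^j$ embeds the corresponding eigenspace in $K$. An eigenvalue with $j\ge3$ would produce a ladder of height $3$, with $\varepsilon=z$ and $\omega=hz$. Lemma 2 excludes this, so $\dim\mathcal H_0\le3k$.

*Suppose $q$ is not the zero polynomial.* By (8), $N$ has at most two positive eigenvalues. It suffices to show that each of them, $n$, has multiplicity at most $k$.

By counting dimensions, $LE_{\ge n}$ meets $E_{\le n}$ nontrivially. Hence $n'\le n$, that is, $n\geq -z$. If $n'<n$, then $LE_{\le n}\cap E_{\ge n}=0$. Since $\dim LE_{\le n}=\dim E_{\le n}-k$, this gives $\dim E_n\le k$.

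If $n'=n$, then $n$ is not the largest eigenvalue, since otherwise $LE_n\subset E_n$. For the same reason, (9) forces $\delta n=\bar g$. Then (9) applies to the other eigenvalue $p>n$, and $p'=(p+n)/2$ is a third positive eigenvalue. This is a contradiction.

**Case 3: $W\ne0$.** By (3), $W$ vanishes on $K$ and on $K_*$. We first show that $uv\ne0$.

If $v=0$, the Hermitian operator $W$ is a polynomial in $A$. So $\ker W$ reduces $L$, which forces $W=0$. If $u=0$ and $v\ne0$, write $W=v(N-\nu)A$. Since $AK\ne0$, the number $\nu$ is an eigenvalue of $N$, and so $W=\bar vL(N-\nu)$. Thus $W$ vanishes on $\mathcal U=K+\ker(N-\nu)$, which implies $A\mathcal U\subset\mathcal U$. Lemma 3(b) again forces $W=0$.

The rest of this case uses only (3) and (4), whose form is unchanged when $L$ is multiplied by a nonzero scalar. Replacing $L$ by $-(v/u)L$ and renaming the constants, we may assume
$$
W=uZA=\bar uLZ^\dagger,\qquad Z=A-N-\theta .
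$$
Consequently,
$$
A\xi=(N+\theta)\xi\quad(\xi\in AK),\qquad Lx\in(N+\bar\theta)x+K\quad(x\in\ker W). \tag{10}
$$
Applying (4) to $K$ and to $K_*$ gives, respectively,
$$
\big(\delta N^2+(c+e)N+a+e\theta\big)\xi=0\qquad(\xi\in AK), \tag{11}
$$
$$
(\delta N-g)AN\eta=bN\eta\qquad(\eta\in K_*). \tag{12}
$$

*Suppose $\delta=0$.* If $c+e\ne0$, then (10) and (11) show that $N$ and $A$ preserve $K+AK$. If $c+e=0$, apply the adjoint of (8) to $\eta\in K_*$ and use (10) and (12):
$$
\bar e(N+\bar\theta)N\eta+|b|^2N\eta=q(N)^\dagger N\eta .
$$
The net coefficient of $N^2\eta$ is $\frac12-\bar c-\bar e=\frac12$, so $N\eta\in\mathbb C\eta+K$. By (10), $N$ and $L$ then preserve $K+K_*$. In both situations Lemma 3(b) gives $\dim\mathcal H_0\le2k$.

*Suppose $\delta=1$.* By (11), $N$ preserves
$$
\mathcal U=K+AK+NAK,
$$
which has dimension at most $3k$. Assume for a contradiction that $\mathcal U\neq\mathcal H_0$, and let $P$ be the projection onto $\mathcal U^\perp$. It commutes with $N$, and $N$ is invertible on its range.

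For $\eta\in K_*$, applying $A$ to the second relation in (10) gives $PAN\eta=NP\eta$. Then (12) yields
$$
NP\eta=\nu P\eta,\qquad \nu=g+b.
$$
So $N$ preserves $\mathcal U+K_*$. By (10), $N\mathcal U\subset A(K+AK)$, whence $L\mathcal U\subset K+AK+K_*$. Also by (10), $LK_*\subset\mathcal U+K_*$. Lemma 3(b) gives $\mathcal U+K_*=\mathcal H_0$. It follows that $N=\nu$ on $\mathcal U^\perp$, and $\nu>0$.

By Lemma 3(b), $A$ does not preserve $\mathcal U$. Since $A(K+AK)\subset\mathcal U$, there is $\xi\in AK$ with $y=PAN\xi\ne0$. Applying (4) to $\xi$ and projecting by $P$ gives $(\nu-g)y=ey$. Hence $e=b$, and (8) becomes
$$
\tfrac12(N-\nu)W+bS=q(N)N,\qquad S=\tfrac12W+AN+NL=S^\dagger .
$$
Let $\Pi$ be the projection onto $\ker(N-\nu)$. One off-diagonal block of this identity gives $b\Pi S(I-\Pi)=0$, so $b(I-\Pi)S\Pi=0$. The other block then gives $(I-\Pi)W\Pi=0$. Thus $W$ commutes with $\Pi$.

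Choose $\eta\in K_*$ with $P\eta\ne0$, and put $x=\Pi\eta$. Then $x\notin\mathcal U$ and $Wx=0$. By (10), $Lx=\zeta x+\psi$ with $\zeta=\nu+\bar\theta$ and $\psi\in K$. Applying $A$ gives
$$
\nu x=\zeta Ax+A\psi.
$$
The operator $Z$ annihilates $Ax$ and $A\psi$, so $Zx=0$, that is, $Ax=\bar\zeta x$. Therefore $(\nu-|\zeta|^2)x=A\psi\in\mathcal U$, which forces $\nu=|\zeta|^2$. Then $\|\psi\|^2=(\nu-|\zeta|^2)\|x\|^2=0$. So $L$ and $N$ preserve $\mathbb Cx\subset K^\perp$, contradicting Lemma 3(a). $\square$

**Theorem 2 (Dimension Bound).** *Let $\gamma$ be regular and let (1) be initially CP. Then every attractive subspace satisfies $\dim\mathcal H_S\ge d/3$.*

*Proof.* As in [4], invariance implies that $H$, $L$ and $N$ preserve $\mathcal H_S$. To see this, take $\rho(0)$ proportional to $\Pi_S$. The derivative $\dot\rho(0)$ is supported in $\mathcal H_S$, which gives the claim for $H$. Then $\dot\rho+i[H,\rho]=t\mathcal D\rho(0)+o(t)$ is supported in $\mathcal H_S$, and hence so is $\mathcal D\Pi_S$. Its $\mathcal H_R$ block gives $\Pi_RL\Pi_S=0$, and its off-diagonal block then gives $\Pi_RN\Pi_S=0$.

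If $L$ is normal, $\mathcal H_R$ reduces both $H$ and $L$. States supported there never leave it, so $\mathcal H_R=0$.

Otherwise $H=hN$ by Theorem 1. States supported in $K$ are then stationary, so $K\subset\mathcal H_S$. Moreover, every subspace reducing $L$ is invariant for (1).

By Lemma 3(a), $\mathcal H_0^\perp\cap\mathcal H_S$ reduces $L$. So does its orthogonal complement $\mathcal X$ in $\mathcal H_0^\perp$, and $\Pi_R$ is injective on $\mathcal X$. A state supported in $\mathcal X$ would stay there and satisfy $\Pi_R\rho(t)\to0$. It would therefore tend to zero, although (1) preserves the trace. Hence $\mathcal X=0$.

Thus $\mathcal H_S\supset K\oplus\mathcal H_0^\perp$, and Lemma 4 gives $\dim\mathcal H_R\le2k\le2\dim\mathcal H_S$. $\square$

**Corollary 1.** *Under the hypotheses of Theorem 2, a pure state can be attractive only if $d\le3$. Since entanglement requires $d\geq4$, no entangled pure state is attractive.*

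## V. Three-Level Example and Sharpness

We now show that the bound is attained. The building block is
$$
H=\omega\begin{pmatrix}0&0&0\\0&1&0\\0&0&3\end{pmatrix},\qquad L=\sqrt\varepsilon\begin{pmatrix}0&1&0\\0&0&\sqrt3\\0&0&0\end{pmatrix}. \tag{13}
$$

**Theorem 3 (Sharpness).** *Let $\gamma$ be real, continuous and nonincreasing, with $\gamma(0)>0$ and $0\le\gamma(s)\le Ce^{-\lambda s}$ for some $C,\lambda>0$.*

*(i) For every sufficiently small $\omega>0$ there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, system (13) is CP at all times and $\mathbb C|0\rangle$ is attractive.*

*(ii) For any $d$, every subspace of dimension at least $d/3$ is attractive for some $(H,L)$ whose dynamics (1) is CP at all times.*

*Proof.* System (13) is a ladder of height $2$ with $\phi=0$. We have $\kappa_{lj}=\overline{\kappa_{jl}}$ and
$$
\kappa_{10}=1,\quad\kappa_{20}=3w,\quad\kappa_{11}=2\cos\omega s,\quad\kappa_{22}=6\cos2\omega s,\quad\kappa_{21}=3+w^3.
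$$
The Choi matrix has three nonzero blocks:

- the matrix $G$;
- the matrix $B_{jl}=\langle j-1|\Psi_t(|j\rangle\langle l|)|l-1\rangle$, for $j,l\in\{1,2\}$;
- the scalar $p_2=\langle0|\Psi_t(|2\rangle\langle2|)|0\rangle$.

Variation of constants in (2) gives, with $*$ denoting convolution,
$$
\begin{gathered}
B_{11}=1-G_{11},\qquad B_{22}=G_{11}*(-\dot G_{22}),\qquad p_2=(1-G_{11})*(-\dot G_{22}),\\
B_{21}=\sqrt3\,\varepsilon\,[\gamma(1+w^3)]*G_{10}*(e^{-i\omega t}G_{21}).
\end{gathered}\tag{14}
$$
For each fixed $T$, iteration of (2) also gives $B=\varepsilon Y+O_T(\varepsilon^2t^4)$ on $[0,T]$, where
$$
Y_{11}=2\iint_t\cos\omega s,\qquad Y_{22}=6\iint_t\cos2\omega s,\qquad Y_{21}=\sqrt3\iint_te^{-i\omega\tau}(1+w^3).
$$
Put $\mu_p=\int_0^t(t-s)\gamma(s)s^p\,ds$. It is comparable to $t^{p+2}$ for $t\le1$ and to $t$ for $t\ge1$. Steps 1 and 2 fix $\omega$, and the later steps fix $\varepsilon$.

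**Step 1: the first-order matrix $X$.** With $\vartheta=\omega s$,
$$
\begin{aligned}
\chi_{11}&=2-2\cos\vartheta=\vartheta^2-\tfrac1{12}\vartheta^4+O(\vartheta^6),\\
\chi_{22}&=6\cos\vartheta-6\cos2\vartheta=9\vartheta^2-\tfrac{15}4\vartheta^4+O(\vartheta^6),\\
\chi_{21}&=3w-2-w^3=\big[3\vartheta^2-\tfrac{13}4\vartheta^4+O(\vartheta^6)\big]+i\big[4\vartheta^3+O(\vartheta^5)\big].
\end{aligned}
$$
Hence, uniformly in $t>0$,
$$
\det X=\omega^6\mu_2\mu_4\Big[15-\frac{16\mu_3^2}{\mu_2\mu_4}+O(\omega^2)\Big].
$$

We use a classical moment inequality of Gauss–Winckler type. If $\varphi\not\equiv0$ is continuous, nonincreasing and exponentially decaying, then $(p+1)\int s^p\varphi\,ds=\int s^{p+1}\,d(-\varphi)$. The measure $d(-\varphi)$ has no atoms, so Cauchy–Schwarz is strict:
$$
16\Big(\int s^3\varphi\,ds\Big)^2<15\int s^2\varphi\,ds\int s^4\varphi\,ds .
$$
Taking $\varphi=(t-s)_+\gamma$ shows that the continuous function $\mu_3^2/(\mu_2\mu_4)$ is below $15/16$ for each $t$. Taking $\varphi=\gamma$ shows the same for its limit at infinity. Its limit at zero is $9/10$.

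So for all small $\omega$, we have $X>0$ and $\det X\ge c\,\omega^6\mu_2\mu_4$ for every $t>0$.

**Step 2: the first-order matrix $Y$.** Let $\mathbb E=\mu_0^{-1}\iint_t$, so that $s$ has a density proportional to $(t-s)\gamma(s)$ and $\tau$ is uniform on $[0,t-s]$ given $s$. Let $V$ equal $-\tau$ or $3s-\tau$ according to an independent fair coin. Then
$$
D:=\frac{\det Y}{12\mu_0^2}=\mathbb E\cos\omega s\;\mathbb E\cos2\omega s-|\mathbb Ee^{i\omega V}|^2=\omega^2v(t)+O(\omega^4t^4),
$$
where, by conditioning on $s$,
$$
v(t)=\operatorname{Var}V-\tfrac52\mathbb Es^2=4\operatorname{Var}s+\tfrac1{12}\mathbb E\big[(t-s)^2-3s^2\big].
$$
The function in brackets decreases in $s$ and has zero integral against $(t-s)\,ds$. Since $\gamma$ is nonincreasing, its expectation is nonnegative. Thus $v(t)/t^2$ is positive and continuous, with limits $2/9$ at zero and $1/12$ at infinity. So there is $x_0>0$, independent of $\omega$, such that $D\ge c\,\omega^2t^2$ when $\omega t\le x_0$.

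Now let $\omega t\ge x_0$. The event $s\le t/2$ has probability at least $1/2$. Averaging over $\tau$ first gives
$$
|\mathbb Ee^{i\omega V}|\le\tfrac12+\tfrac12\sup_{x\ge x_0/4}\frac{|\sin x|}{x}<1.
$$
The two cosine expectations are $1-O(\omega^2)$ uniformly in $t$. For small $\omega$, the quantity $D$ is therefore bounded below by a positive constant in this range.

Since $0<\operatorname{tr}Y\le8\mu_0$, we conclude that $Y\ge c_Tt^4I$ on every interval $[0,T]$, with $c_T>0$ depending on $\omega$ and $T$.

Fix $\omega$ small enough for Steps 1 and 2, and so that
$$
\int_0^t\gamma(s)\cos(j\omega s)\,ds\ge\tfrac12\int_0^t\gamma(s)\,ds\qquad(j=1,2,\ t\geq0).
$$
From here on, positive constants $c,C$ may depend on $\gamma$ and $\omega$, but not on $t$, $T$ or $\varepsilon$.

**Step 3: decay rates.** By (7), the rate $r_{jl}=-\dot G_{jl}/G_{jl}$ satisfies
$$
r_{jl}(t)=\varepsilon\int_0^t\gamma(s)\kappa_{jl}(s)\exp\Big(\int_{t-s}^tr_{jl}\Big)ds .
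$$
As long as $|r_{jl}|\le\lambda/2$, this gives $|r_{jl}|\le C\varepsilon$. For small $\varepsilon$, continuity shows that this bound persists for all $t$, and that $G_{jl}$ never vanishes. Substituting it back,
$$
r_{jl}(t)=\varepsilon\int_0^t\gamma\kappa_{jl}\,ds+O\big(\varepsilon^2\min(t,1)\big). \tag{15}
$$
In particular $r_{11},r_{22}\ge c\,\varepsilon\min(t,1)$. So $G_{11}$ and $G_{22}$ are positive and decrease exponentially to zero. By (14), $B_{11},B_{22},p_2\ge0$ and $B_{22}\to0$.

**Step 4: positivity of $G$.** For $t\le1$, use $f_1=(1,0)$ and $f_2=(-3,1)$, which have orders $1$ and $2$. The expansions in Step 1 show that the positive matrix
$$
\big(t^{-p-p'-2}f_p^TXf_{p'}\big)_{p,p'=1,2}
$$
has bounded diagonal and determinant at least $c$. It is therefore uniformly positive definite. By Lemma 1, the corresponding matrix for $R$ is bounded. So $\Delta\ge0$ on $[0,1]$ for small $\varepsilon$.

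For $t\ge1$, Step 1 gives $X\ge ctI$. By (15),
$$
G_{jl}=G_{j0}\,e^{\Lambda_{jl}}\,\overline{G_{l0}},\qquad \Lambda_{jl}=\int_0^t(r_{j0}+r_{0l}-r_{jl}).
$$
The Hermitian matrix $\Lambda$ vanishes in row and column $0$, and its remaining block is $\varepsilon X+O(\varepsilon^2t)$. Thus $\Lambda\ge0$ for small $\varepsilon$. Its entrywise exponential is positive semidefinite by the Schur product theorem, so $G\ge0$. In particular, $|G_{10}|^2\le G_{11}$ at all times.

**Step 5: positivity of $B$.** Let $\Gamma=\int_0^\infty\gamma$. Since $\kappa_{10}=1$ and $\operatorname{Re}\kappa_{21}\ge2$, Eq. (15) gives, for small $\varepsilon$,
$$
|G_{10}(t-x)|\le|G_{10}(t)|\,e^{5\varepsilon\Gamma x/4},\qquad|G_{21}(x)|\le Ce^{-7\varepsilon\Gamma x/4}.
$$
The product $y(x)=G_{10}(t-x)G_{21}(x)$ therefore satisfies $|y|\le C|G_{10}(t)|e^{-\varepsilon\Gamma x/2}$ and $|y'|\le C\varepsilon|y|$. Integration by parts gives
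$$
\Big|\int_0^te^{-i\omega x}y(x)\,dx\Big|\le C|G_{10}(t)|.
$$
Inserting this in (14) and using Step 4, we find $|B_{21}(t)|^2\le C\varepsilon^2G_{11}(t)$.

On the other hand, if $t\ge T\ge2$ and $\varepsilon T\le1$, then (14) and Step 3 give
$$
B_{11}B_{22}\ge(1-G_{11})(1-G_{22})\,G_{11}\ge c\,\varepsilon^2T^2G_{11}.
$$
Fix $T$ with $cT^2\ge C$. Then $B\ge0$ on $[T,\infty)$ for small $\varepsilon$. On $[0,T]$, Step 2 gives $B\ge(c_T\varepsilon-C_T\varepsilon^2)t^4I\ge0$ for small $\varepsilon$.

**Step 6: attractivity.** All three Choi blocks are positive semidefinite, so the dynamics is CP at all times. The state $|0\rangle\langle0|$ is stationary. The excited populations vanish in the limit because $G_{11},G_{22},B_{22}\to0$, and positivity then forces the coherences to vanish. This proves (i).

For (ii), let $d/3\le m\le d$, and write $d=d_1+\dots+d_m$ with $d_i\in\{1,2,3\}$. The pair $(H\otimes I_m,L\otimes I_m)$ has the CP propagator $\Psi_t\otimes\mathrm{id}$. The $d$-dimensional subspace
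$$
\operatorname{span}\{|j\rangle\otimes|i\rangle:\ 1\le i\le m,\ 0\le j<d_i\}
$$
is preserved by this pair and by the diagonal operator $F$. The restricted pair therefore generates the restricted propagator, which is CP. By (i), the $m$-dimensional span of the vectors $|0\rangle\otimes|i\rangle$ is attractive. A unitary change of basis carries it to any prescribed subspace of dimension $m$. $\square$

**Remark 2.** Theorem 3 covers every exponentially decaying kernel $\gamma(0)e^{-\lambda s}$. For $m<d/2$, no block from $\mathcal H_R$ to $\mathcal H_S$ is injective, so these examples lie outside the attractivity criterion of [4].

## VI. Conclusion and Future Work

For Eq. (1) with a regular kernel, complete positivity forces an attractive subspace to contain at least one third of the dimensions. For real, nonincreasing, exponentially decaying kernels, this is the only restriction on the target when $H$ and $L$ can be designed. For those kernels, a pure state can be stabilized exactly when $d\le3$.

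The bound concerns exact attractivity and exact complete positivity in the approximate model (1). It does not limit the underlying physical devices. Rather, it shows that the entanglement generation envisaged in [4], understood as stabilization of a pure state, cannot be described by a completely positive instance of this model with a regular kernel. It remains to determine how the bound changes with several coupling operators, or when only positivity is required.
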